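\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{as}{A\!}
\newtheorem{asb}{B\!}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\th{\vartheta}
\def\vp{\varphi}
\def\df{\mathrm{d}}
\def\wh#1{\widehat{#1}}
\def\wt#1{\widetilde{#1}}
\def\toD{\stackrel{d}{\longrightarrow}}
\def\sa{\mathsf{a}}
\def\sw{\mathsf{b}}

\title{An elementary proof of the limit theorem for estimated expected functionals of jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shimizu identified the asymptotic distribution of a plug-in estimator for an expected functional of a jump-diffusion, in terms of the derivative of the process in its parameter. We give a short proof of this theorem. Its only stochastic estimate is obtained from It\^o's formula for an even power, stopped at a first passage time. No martingale maximal inequality, preliminary continuity estimate in the parameter, or induction on the exponent is needed. The same estimate yields the moment bounds assumed in the original proof, and the quadratic error bound for the derivative process.
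\end{abstract}

\section{Introduction}

Let $X^\th=(X^\th_t)_{t\in[0,T]}$ solve a stochastic differential equation with jumps whose coefficients depend on $\th\in\Theta\subset\R^p$, and let $X^\th_*$ be a real functional of its path. The quantity to be estimated is the value of
\begin{equation}\label{H}
H(\th)=\E[\vp_\th(X_*^\th)]
\end{equation}
at the true parameter $\th_0$. An option price is a typical case, with $X^\th_*$ the terminal value or the time average of an asset price. Given an estimator $\wh\th_n$, one can compute $H(\wh\th_n)$ by simulation. Its statistical error is harder to describe, because $H$ seldom has a closed form.

The main theorem of Shimizu \cite{s20}, Theorem 4.2 there, answers this question. If $\gamma_{n*}^{-1}(\wh\th_n-\th_0)\toD Z^*$ with $\gamma_{n*}\to0$, then under regularity conditions
\begin{equation}\label{limit}
\gamma_{n*}^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD
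\Big(\E[\dot\vp_{\th_0}(X_*^{\th_0})]+\E[\vp'_{\th_0}(X_*^{\th_0})\wt Y]\Big)^{\!\top}Z^*,
\end{equation}
where $\wt Y$ is a derivative of $X^\th_*$ at $\th_0$. Most of the work lies in differentiating $\th\mapsto X^\th$ in $L^q$ for the sup norm. In \cite{s20}, moments of the solution are assumed, a first Gronwall argument bounds $X^{\th+u}-X^\th$, and a second one bounds the remainder $X^{\th+u}-X^\th-u^\top Y^\th$, where $Y^\th$ is the {\it derivative process}. Both arguments use the Burkholder--Davis--Gundy inequality and a maximal inequality for Poisson integrals with exponents $2^k$. An induction then treats the other exponents.

Derivatives of this kind have a long history. See M\'etivier \cite{m82} for pathwise differentiability in a parameter, and Broadie and Glasserman \cite{bg96} for their use in option pricing. Kunita \cite{k04} and Breton and Privault \cite{bp20} study derivatives of flows with jumps by means of $L^q$ maximal inequalities. Marinelli, Pr\'ev\^ot and R\"ockner \cite{mpr10} differentiate in the initial value through an implicit function theorem. Closest to our argument is the direct proof of Marinelli and Scarpa \cite{ms20}, Lemma 4.2, who compare the perturbed solution with its first-order approximation. They too vary the initial value, and they estimate the difference on short time intervals by maximal inequalities for Wiener and jump integrals.

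We use their comparison, which removes the first of the two Gronwall arguments. We then remove the maximal inequalities as well. The L\'evy measure in \cite{s20} has moments of all orders at infinity, so nothing is lost by working with an even exponent $\ell$ larger than the desired exponent $q$. For such an $\ell$, It\^o's formula reduces to a binomial expansion. Moreover, the passage time that localizes the formula already controls the supremum, by Chebyshev's inequality. This exchange of some integrability for a supremum is the idea of Lenglart \cite{l77}, and is familiar from stochastic Gronwall lemmas such as that of Scheutzow \cite{sc13}. The ingredients are thus known. Our contribution is to combine them so that the theorem rests on one short lemma, proved here from It\^o's formula and Gronwall's inequality.

The printed statements of Theorems 4.1 and 4.2 in \cite{s20} leave out some hypotheses that their proofs use. We state these explicitly, and show in Remarks \ref{rem:A2}, \ref{rem:second} and \ref{rem:Y} that the conclusions can fail without them. Several of the printed hypotheses, on the other hand, turn out to be unnecessary.

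Section \ref{sec:gen} derives \eqref{limit} from the differentiability of $X_*^\th$ in $L^q$. Section \ref{sec:sde} proves this differentiability for jump-diffusions and arrives at the main result, Theorem \ref{thm:main}.

Our conventions are the following.
\begin{itemize}
\item $A\lesssim B$ stands for $A\le cB$ with a non-random constant $c$.
\item A dot denotes the gradient in $\th$. Primes and superscripts $(k)$ denote derivatives in the space variable.
\item For a process $U$ we put $\|U\|=\sup_{t\le T}|U_t|$ and $\|U\|_{L^q}=(\E\|U\|^q)^{1/q}$, and $U_-$ is its process of left limits.
\item Increments $u$ of a parameter $\th$ always satisfy $\th+u\in\Theta$. Like \cite{s20}, we use the mean value theorem in $\Theta$, so we take $\Theta$ convex. Since \eqref{limit} is local, this is no restriction when $\th_0$ is an interior point.
\end{itemize}

\section{General conditions for the asymptotic distribution}\label{sec:gen}

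In this section $(X^\th_*)_{\th\in\Theta}$ is any family of real random variables on one probability space for which \eqref{H} defines a finite Borel function. Put $G(\th',\th)=\E[\vp_\th(X_*^{\th'})]$, so that $H(\th)=G(\th,\th)$. Three conditions will be in force.

\begin{as}
For each $\th'$, the function $G(\th',\cdot)$ is differentiable, with gradient $\dot G(\th',\th)=\E[\dot\vp_\th(X_*^{\th'})]$.
\end{as}

\begin{as}
$\dot G$ is continuous at the point $(\th_0,\th_0)$.
\end{as}

\begin{as}
The $\Theta$-valued estimators $\wh\th_n$ satisfy $\gamma_{n*}^{-1}(\wh\th_n-\th_0)\toD Z^*$ for some positive numbers $\gamma_{n*}\to0$.
\end{as}

\begin{remark}\label{rem:A2}
Conditions A1 and A2 hold trivially when $\vp_\th$ does not depend on $\th$. They enter Theorem 4.2 of \cite{s20} through Theorem 2.1 of that paper. There A2 is worded as continuity of $\th\mapsto\dot G(\th,\th)$, but it is applied off the diagonal, in the form above.

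Continuity on the diagonal is not enough. Take $X_*^\th=\th\in(-1,1)$, $\th_0=0$, $\vp_0=0$, and $\vp_\th(x)=2x^2\th/(x^2+\th^2)$ for $\th\ne0$. Then A1 holds, $\dot G(\th,\th)=0$ for all $\th$, and the right side of \eqref{limit} vanishes. Yet $H(\th)=\th$.
\end{remark}

The next theorem is the usual delta method, preceded by a Taylor expansion.

\begin{thm}\label{thm:delta}
Assume A1--A3. Suppose that, for some integer $m\ge1$,
\begin{equation}\label{phi}
\vp_{\th_0}^{(m)}\ \text{is Lipschitz},\qquad \vp_{\th_0}^{(k)}(X_*^{\th_0})\in L^2\quad(k=1,\dots,m),
\end{equation}
and that a random vector $\wt Y\in L^{2m}$ satisfies
\begin{equation}\label{Lq}
\|X_*^{\th_0+u}-X_*^{\th_0}-u^\top\wt Y\|_{L^{2m}}=o(|u|),\qquad u\to0.
\end{equation}
Then \eqref{limit} holds.
\end{thm}

\begin{proof}
Write $\vp=\vp_{\th_0}$, $\xi=X_*^{\th_0}$ and $D=X_*^{\th_0+u}-\xi$, so that $\|D\|_{L^{2m}}=O(|u|)$. The Taylor polynomial of $\vp$ of degree $m$ at $\xi$ approximates $\vp(\xi+D)$ with an error $\lesssim|D|^{m+1}$. Since $m+1\le2m$, the Cauchy--Schwarz inequality and \eqref{phi} give
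\begin{equation}\label{taylor}
\E\big|\vp(\xi+D)-\vp(\xi)-\vp'(\xi)u^\top\wt Y\big|
\lesssim\|D-u^\top\wt Y\|_{L^2}+\sum_{k=2}^{m+1}\|D\|_{L^{2m}}^k=o(|u|).
\end{equation}
Hence $G(\th_0+u,\th_0)-H(\th_0)=u^\top\E[\vp'(\xi)\wt Y]+o(|u|)$. By A1, A2 and the mean value theorem,
\[
H(\th_0+u)-G(\th_0+u,\th_0)=u^\top\dot G(\th_0,\th_0)+o(|u|).
\]
Adding these, we get $H(\th_0+u)-H(\th_0)=v^\top u+o(|u|)$, where $v$ is the vector in \eqref{limit}. Now put $u=\wh\th_n-\th_0$. By A3 the error is $o_p(\gamma_{n*})$, and Slutsky's lemma gives \eqref{limit}.
\end{proof}

\section{Expected functionals of jump-diffusions}\label{sec:sde}

\subsection{The stochastic differential equation}

We work on a filtered probability space satisfying the usual conditions. It carries a Wiener process $W$ and a Poisson random measure $N$ with a L\'evy density $\nu$ on $E=\R\setminus\{0\}$, both relative to the filtration. Let $\wt N(\df s,\df z)=N(\df s,\df z)-\nu(z)\,\df z\,\df s$. For measurable coefficients $a,b,c$ and a differentiable initial value $x(\th)$, let $X^\th$ be the c\`adl\`ag adapted solution of
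\begin{equation}\label{sde}
X_t^\th=x(\th)+\int_0^ta(X_s^\th,\th)\,\df s+\int_0^tb(X_s^\th,\th)\,\df W_s
+\int_0^t\!\!\int_Ec(X_{s-}^\th,z,\th)\,\wt N(\df s,\df z).
\end{equation}
The following are conditions B1--B4 of \cite{s20}. All bounds are uniform in $(x,z,\th)$.

\begin{asb}
$|a|+|b|\lesssim1+|x|$ and $|c|\lesssim|z|(1+|x|)$.
\end{asb}

\begin{asb}
The coefficients have two derivatives in $x$, with $|a^{(k)}|+|b^{(k)}|\lesssim1$ and $|c^{(k)}|\lesssim|z|$ for $k=1,2$.
\end{asb}

\begin{asb}
The coefficients are differentiable in $\th$, with $|\dot a|+|\dot b|\lesssim1+|x|$ and $|\dot c|\lesssim|z|(1+|x|)$.
\end{asb}

\begin{asb}
$\int_{|z|>1}|z|^q\nu(z)\,\df z<\infty$ for every $q>0$.
\end{asb}

To handle the three integrals together, add two points to $E$ and set $S=E\cup\{\sa,\sw\}$. For a predictable field $g=(g_s(z))_{s\le T,\,z\in S}$ write, whenever the integrals exist,
\[
J_t(g)=\int_0^tg_s(\sa)\,\df s+\int_0^tg_s(\sw)\,\df W_s+\int_0^t\!\!\int_Ez\,g_s(z)\,\wt N(\df s,\df z).
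\]
Let $f$ equal $a$ at $z=\sa$, $b$ at $z=\sw$, and $c/z$ at $z\in E$. We write $f(x,\th)$ and suppress $z$. Equation \eqref{sde} becomes $X^\th=x(\th)+J(f(X_-^\th,\th))$, and B1--B3 say that, for some constant $K$,
\begin{equation}\label{f}
|f|+|\dot f|\le K(1+|x|),\qquad|f'|+|f''|\le K.
\end{equation}

Note that $f$ is jointly differentiable in $(x,\th)$ for each $z$. Indeed, $f'$ is within $K|h|$ of the continuous function $(f(x+h,\th)-f(x,\th))/h$ for every $h\neq0$, so $f'$ is jointly continuous. The mean value theorem in $x$ then gives
\begin{equation}\label{joint}
f(x+h,\th+u)-f(x,\th)=f'(x,\th)h+u^\top\dot f(x,\th)+o(|h|+|u|).
\end{equation}

\subsection{The derivative process}

As in \cite{s20}, the derivative process $Y^\th$ is the $\R^p$-valued c\`adl\`ag adapted solution of the linear equation
\begin{equation}\label{Y}
Y^\th=\dot x(\th)+J\big(f'(X^\th_-,\th)Y^\th_-+\dot f(X_-^\th,\th)\big).
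\end{equation}
One lemma will bound $X^\th$, $Y^\th$ and the remainder. For an even integer $\ell\ge2$, let $\mu_\ell$ be the measure on $S$ with unit masses at $\sa$ and $\sw$ and density $(z^2+z^\ell)\nu(z)$ on $E$. It is finite by B4, since $\nu$ is a L\'evy density. Put
\[
\|\rho\|_{(\ell)}=\Big(\E\int_0^T\!\!\int_S|\rho_s(z)|^\ell\,\mu_\ell(\df z)\,\df s\Big)^{1/\ell}.
\]

\begin{lemma}\label{lem}
Assume B4, and let $0<q<\ell$ with $\ell$ an even integer. Suppose that $U=U_0+J(g)$ with $U_0\in\R$, and that
\[
|g_s(z)|\le K|U_{s-}|+|\rho_s(z)|
\]
for a predictable field $\rho$. Then
\[
\|U\|_{L^q}\lesssim|U_0|+\|\rho\|_{(\ell)},
\]
with a constant depending only on $q,\ell,K,T$ and $\nu$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon:=|U_0|+\|\rho\|_{(\ell)}$ is finite. For $\lambda>0$ set
\[
\tau=T\wedge\inf\{t\le T:|U_t|>\lambda\},\qquad e(t)=\E[U_{t\wedge\tau}^\ell].
\]
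On $(0,\tau]$ we have $|U_-|\le\lambda$ and $|g|\le K\lambda+|\rho|$. So in It\^o's formula for $U^\ell$, stopped at $\tau$, the martingale part of $\int U_-^{\ell-1}\,\df U$ is square integrable and the sum of the jump corrections is integrable. Taking expectations, we obtain
\begin{align*}
e(t)=U_0^\ell+\E\int_0^{t\wedge\tau}\Big\{&\ell\,U_{s-}^{\ell-1}g_s(\sa)+\binom\ell2U_{s-}^{\ell-2}g_s(\sw)^2\\
&+\sum_{j=2}^\ell\binom\ell j\int_EU_{s-}^{\ell-j}g_s(z)^jz^j\,\nu(z)\,\df z\Big\}\,\df s.
\end{align*}
Every product $|U_-|^{\ell-j}|g|^j$ is $\lesssim U_-^\ell+\rho^\ell$, and $|z|^j\le z^2+z^\ell$ for $2\le j\le\ell$. Since $\mu_\ell$ is finite,
\[
e(t)\lesssim\epsilon^\ell+\E\int_0^{t\wedge\tau}U_{s-}^\ell\,\df s\le\epsilon^\ell+\int_0^te(s)\,\df s.
\]
The middle expression is at most $\epsilon^\ell+T\lambda^\ell$, so $e$ is bounded. Gronwall's inequality therefore gives $e(T)\lesssim\epsilon^\ell$, with a constant independent of $\lambda$.

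By right continuity, $|U_\tau|\ge\lambda$ on $\{\|U\|>\lambda\}$. Hence $\lambda^\ell\,\P(\|U\|>\lambda)\le e(T)\lesssim\epsilon^\ell$, and
\[
\E\|U\|^q\lesssim\int_0^\infty q\lambda^{q-1}\min\{1,(\epsilon/\lambda)^\ell\}\,\df\lambda=\frac{\ell}{\ell-q}\,\epsilon^q.\qedhere
\]
\end{proof}

We now differentiate the solution. Only part (i) below is needed for the limit theorem. Part (ii) is Theorem 4.1 of \cite{s20}.

\begin{thm}\label{thm:deriv}
Assume B1--B4, fix $\th\in\Theta$, and put $R^u=X^{\th+u}-X^\th-u^\top Y^\th$. The following hold for every $q>0$.
\begin{itemize}
\item[(i)] $X^\th$ and $Y^\th$ belong to $L^q$, and $\|R^u\|_{L^q}=o(|u|)$ as $u\to0$.
\item[(ii)] If moreover $x(\cdot)$ and $(x,\th)\mapsto f(x,\th)$ are twice differentiable with second derivatives bounded uniformly in all variables, then $\E\|R^u\|^q\le C_q|u|^{2q}$ for all $u$.
\end{itemize}
\end{thm}

\begin{proof}
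Write $X=X^\th$, $Y=Y^\th$ and $w=1+|x(\th)|+|\dot x(\th)|$. By \eqref{f}, Lemma \ref{lem} applies to $X$ with $\rho=K$, and then to each coordinate of $Y$ with $\rho=K(1+|X_-|)$. This gives
\begin{equation}\label{mom}
\|X\|_{L^q}+\|Y\|_{L^q}\lesssim w\qquad\text{for every }q>0.
\end{equation}

Subtracting the equations, we have $R^u=R^u_0+J(g)$, where
\begin{align*}
R_0^u&=x(\th+u)-x(\th)-u^\top\dot x(\th),\\
g&=\big[f(X_-^{\th+u},\th+u)-f(X_-+u^\top Y_-,\th+u)\big]+\rho^u,\\
\rho^u&=f(X_-+u^\top Y_-,\th+u)-f(X_-,\th)-u^\top\big(f'(X_-,\th)Y_-+\dot f(X_-,\th)\big).
\end{align*}
The square bracket is at most $K|R^u_-|$ in absolute value. For an even $\ell>q$, Lemma \ref{lem} thus yields
\begin{equation}\label{R}
\|R^u\|_{L^q}\lesssim|R_0^u|+\|\rho^u\|_{(\ell)}.
\end{equation}

The field $\rho^u$ does not involve $X^{\th+u}$. For fixed $(\omega,s,z)$ it is an ordinary Taylor remainder, and \eqref{joint} and \eqref{f} give
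\[
\frac{|\rho^u|}{|u|}\to0\quad(u\to0),\qquad\frac{|\rho^u|}{|u|}\le2K(1+\|X\|+\|Y\|).
\]
By \eqref{mom} and dominated convergence, $\|\rho^u\|_{(\ell)}=o(|u|)$. Also $R_0^u=o(|u|)$, so \eqref{R} proves (i).

Under the hypothesis of (ii), Taylor's formula gives $|R_0^u|\lesssim|u|^2$ and $|\rho^u|\lesssim|u|^2(1+\|Y\|^2)$. Then \eqref{mom} and \eqref{R} give $\|R^u\|_{L^q}\lesssim w^2|u|^2$.
\end{proof}

\begin{remark}\label{rem:second}
The constant in (ii) depends on $\th$ only through $w$, so it is uniform wherever $x$ and $\dot x$ are bounded. The bound on the second derivatives in $(x,\th)$ is invoked in the proof of Theorem 4.1 of \cite{s20}, though it is not listed in the statement. It cannot simply be dropped. For $\Theta=(-1,1)$, $a=|\th|^{3/2}$, $b=c=0$ and $x(\cdot)=0$, the listed assumptions hold, while $\|R^u\|=T|u|^{3/2}$ at $\th=0$.
\end{remark}

\subsection{The asymptotic distribution}

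Following \cite{s20}, we consider functionals $X_*^\th$ of $X^\th$ for which there are a random vector $\wt Y$ and a number $\delta>0$ with
\begin{equation}\label{star}
|X_*^{\th_0+u}-X_*^{\th_0}-u^\top\wt Y|\lesssim\|X^{\th_0+u}-X^{\th_0}-u^\top Y^{\th_0}\|+|u|^{1+\delta}\quad\text{a.s.}
\end{equation}
For the terminal value one can take $\wt Y=Y_T^{\th_0}$, and for the time average $\wt Y=T^{-1}\int_0^TY^{\th_0}_t\,\df t$.

\begin{thm}[Shimizu \cite{s20}, Theorem 4.2]\label{thm:main}
Assume A1--A3 and B1--B4. Suppose that, for some integer $m\ge1$, the function $\vp^{(m)}_{\th_0}$ is Lipschitz, $\vp_{\th_0}^{(k)}(X_*^{\th_0})\in L^2$ for $k=1,\dots,m$, and \eqref{star} holds with $\wt Y\in L^{2m}$. Then, as $n\to\infty$,
\[
\gamma_{n*}^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD\big(\E[\dot\vp_{\th_0}(X_*^{\th_0})]+C_{\th_0}\big)^\top Z^*,
\qquad C_{\th_0}=\E[\vp'_{\th_0}(X_*^{\th_0})\wt Y].
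\]
\end{thm}

\begin{proof}
Take $L^{2m}$ norms in \eqref{star}. By Theorem \ref{thm:deriv}(i) the right side is $o(|u|)$. This is \eqref{Lq}, so Theorem \ref{thm:delta} applies.
\end{proof}

The original statement also assumes a moment condition B5 on $X^\th$, finiteness of $\|Y^\th\|$, two bounded derivatives of $x(\cdot)$, and $\vp_{\th_0}^{(k)}(X_*^{\th_0})\in L^r$ for some $r>2$. Here the first two are conclusions, one derivative of $x(\cdot)$ is enough, and $r=2$ is allowed.

\begin{remark}\label{rem:Y}
The condition $\wt Y\in L^{2m}$ is implicit in \cite{s20}. The argument there repeats the proof of its Theorem 3.2, where the derivative lies in $L^q$ with $q\ge2m$. The condition is automatic if $\th_0$ is an interior point and $|X_*^\th|$ is bounded by a polynomial in $\|X^\th\|$. To see this, take $u$ along each coordinate axis in \eqref{star} and use \eqref{mom}.

In general, some integrability of $\wt Y$ is needed. Let $X_t^\th=\th+W_t$ and $\th_0=0$, and choose a function $\chi$ such that $\chi(W_T)$ has the standard Cauchy law. The functional $X_*^\th=X_0^\th\,\chi(X_T^\th-X_0^\th)=\th\chi(W_T)$ satisfies \eqref{star} with $\wt Y=\chi(W_T)$. For $\vp_\th=\cos$, the right side of \eqref{limit} is zero. But $H(\th)=e^{-|\th|}$, so the true limit is $-|Z^*|$.
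\end{remark}

\begin{example}[European call]
Let $X_*^\th=X_T^\th$ and $\vp(x)=\max\{x-\kappa,0\}$, and assume A3, B1--B4 and $\P(X_T^{\th_0}=\kappa)=0$. Although \eqref{phi} fails, the standard pathwise argument (see \cite{bg96}) applies without smoothing. Since $\vp$ is Lipschitz, Theorem \ref{thm:deriv}(i) and dominated convergence give
\begin{align*}
H(\th_0+u)&=\E[\vp(X_T^{\th_0}+u^\top Y_T^{\th_0})]+o(|u|)\\
&=H(\th_0)+u^\top\E\big[\mathbf 1_{\{X_T^{\th_0}>\kappa\}}Y_T^{\th_0}\big]+o(|u|).
\end{align*}
As in the proof of Theorem \ref{thm:delta}, \eqref{limit} follows, with limit $\E[\mathbf 1_{\{X_T^{\th_0}>\kappa\}}Y_T^{\th_0}]^\top Z^*$.
\end{example}

\end{document}
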